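# SlowShift: How Slowly Can a Model Mask Move in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Server masking lowers downstream traffic in federated learning (FL) by changing only some model parameters in each round. GlueFL also limits the fraction $\rho$ of parameters that may enter the mask per round, so that returning clients have less to download. Its convergence analysis leaves masks out. For Lipschitz convex losses, the best guarantee we know of under such a limit is an error of $O(1/\sqrt{\rho T})$ after $T$ rounds.

We show that in high dimension the optimal error is $\Theta(\min\{1,\ 1/\sqrt T+1/(\rho T)\})$. A mask can therefore shift at rate $\rho=T^{-1/2}$ without harming the convergence rate, and no slower. The upper bound is attained by *SlowShift*, which stores the model in one shared random basis and uses one stochastic subgradient per round. The lower bound holds in any data-independent basis and for every adaptive rule for choosing masks. It holds even if a shared mask covering any fixed fraction $q<1$ of the model is rewritten in every round.

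## 1 Introduction

In federated learning, a server trains a model with the help of clients that keep their data. Only a sample of the clients takes part in a round, and each of them must first bring its copy of the model up to date. Server masking schemes such as STC (Sattler et al., 2019) try to make this cheap by changing few parameters per round.

He et al. (2023) observed that client sampling undermines this saving. A client that was away for $r$ rounds downloads the union of $r$ masks, which soon covers most of the model. Their system, GlueFL, responds in two ways. *Sticky sampling* brings recent clients back sooner. *Mask shifting* carries most of the mask over to the next round and admits only a fraction $\rho$ of new positions. They prove convergence for sticky sampling and tune mask shifting by experiment.

This leaves a basic question: **how slowly can the mask shift before training has to slow down?** Existing theory suggests that every slowdown has a cost. With a mask ratio $\rho$, known methods need $1/\rho$ times as many rounds on Lipschitz convex losses, which cancels the saving. On the other hand, one might hope that a large shared mask makes up for a small $\rho$.

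Neither is the case. We make three contributions:

⋆ We design SlowShift, which changes at most $\rho d$ of the $d$ parameters per round and has error $O(1/\sqrt T+1/(\rho T))$. It reaches error $\varepsilon$ in the optimal $O(\varepsilon^{-2})$ rounds with $O(d/\varepsilon)$ parameter changes. Earlier guarantees for sparse server updates need $O(d/\varepsilon^2)$ changes.

⋆ We prove a matching lower bound. Its term $1/(\rho T)$ persists with data-dependent masks, a large shared mask, unlimited uploads and any number of local gradient steps.

⋆ We deduce that the longest client absence that masking can absorb at no cost in rate is $\Theta(\sqrt T)$ rounds.

These are worst-case results for convex losses. We report no experiments.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $N,\ K$ | number of clients, number sampled per round |
| $T,\ t$ | number, index of rounds |
| $w^t\in\mathbb R^d,\ g^t$ | global model, aggregated subgradient |
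| $Q$ | basis in which the model is stored |
| $D^t$ | positions that may change in round $t$ |
| $q,\ \rho$ | mask ratio, shift rate |
| $n,\ k,\ j$ | number of stages, stage index, step index |
| $P_V$ | orthogonal projection onto $V$ |

## 2 Motivation and Background

We first describe the training protocol and what is known about it. We then state the problem.

### 2.1 FL with Client Sampling

The objective is $F=\frac1N\sum_{i=1}^N F_i$, with minimizer $w^*$ and minimum value $F_*$. In round $t$ the sampled clients compute stochastic subgradients at $w^t$, and the server aggregates them into $g^t=G(w^t,\omega^t)$. Here $\omega^t$ records the sampled clients and their mini-batches. The $\omega^t$ may depend on one another, as they do under sticky sampling. They are independent of the optimizer's own random choices.

### 2.2 Limitations of Existing Guarantees

For Lipschitz convex losses, Top-$k$ server updates with error feedback have error $O(1/\sqrt{\rho T})$ when $k=\rho d$ (Sokolov and Richtárik, 2024; Islamov et al., 2025). One gets the same bound by writing each dense SGD step over $1/\rho$ rounds. These guarantees therefore show no benefit from masking.

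Lower bounds for compressed optimization typically use a function that reveals one coordinate at a time, together with a random mask that usually misses this coordinate (Huang et al., 2022; Tyurin, 2025). They do not constrain a server that inspects the update before choosing its mask, as STC and GlueFL do.

### 2.3 Problem Setup

Before training, the server picks an orthogonal matrix $Q$ independently of the data, for example from a shared seed. All parties store a model $w$ as $Q^\top w$. Training starts at $w^0=0$.

In round $t$ the server chooses a mask $D^t\subseteq\{1,\dots,d\}$ and changes the stored model only on $D^t$. This gives $w^t$, and the server then observes $g^t$. The masks form a **$(q,\rho)$-schedule** if
$$|D^t|\le qd\quad(t\ge1),\qquad |D^t\setminus D^{t-1}|\le\rho d\quad(t\ge2).$$
We assume that $\rho\le q$ and that $\rho d$ is a positive integer. Between its mask regenerations, GlueFL follows such a schedule with $Q=I$ and $\rho=q-q_{shr}$, where $q_{shr}$ is its shared mask ratio.

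We seek the smallest worst-case value of $\mathbb E F(w^T)-F_*$ over all methods that follow a $(q,\rho)$-schedule.

## 3 SlowShift Framework Design

SlowShift has two components. *Anchored averaging* (§3.1) queries the clients at noisy points whose centers stay close to a rarely changing anchor. *Sparse smoothing* (§3.2) produces each such point, with exactly the right distribution, by changing few coordinates. In §3.3 we fit these changes into rounds.

### 3.1 Anchored Averaging

Training has $n$ stages of $n$ steps each. Set $z_1=a_0=X_0=0$ and $\sigma_0=2$. In step $j$ of stage $k$, where $(k-1)n<j\le kn$, define
$$e_j=z_j-a_{k-1},\qquad \sigma_j=\sigma_{j-1}+\frac{\|e_j\|^2}{4n}.\tag{1}$$
The server obtains a stochastic subgradient $g_j$ at a point $y_j$ and updates $z_j$:
$$y_j=\frac{X_{k-1}+z_j+\sigma_j\xi_j}{k},\qquad z_{j+1}=z_j-\frac{g_j+e_j}{n}.\tag{2}$$
Here $\xi_j$ is a uniformly random unit vector. At the end of stage $k$, the new anchor $a_k$ is the mean of that stage's $z_j$, and $X_k=X_{k-1}+a_k$. The final model is $X_n/n$.

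Thus $z_j$ runs SGD on the server, with a pull towards the anchor. The noise radius $\sigma_j$ grows when $z_j$ strays, so the displacements $e_j$ are small relative to the noise on every run:
$$\sum_{j=1}^{n^2}\frac{\|e_j\|^2}{\sigma_j^2}\le4n\sum_{j=1}^{n^2}\Big(\frac1{\sigma_{j-1}}-\frac1{\sigma_j}\Big)\le2n.\tag{3}$$

### 3.2 Sparse Smoothing

Within a stage, $y_j$ varies only through $e_j+\sigma_j\xi_j$. Both terms are dense. We generate $\xi_j$ so that their sum is sparse in the stored basis.

Let $Q$ be a uniformly random orthogonal matrix. The past of the algorithm depends on $Q$ only through its action on a low-dimensional subspace $V$. Given that past, the law of $Qh$ depends only on $P_Vh$ and $\|h\|$. We may therefore replace $h$ by any vector with the same projection and norm. Lemma 1 in Appendix A constructs such a vector $s=\mathrm{Sparse}(V,h)$, with
$$P_Vs=P_Vh,\qquad\|s\|=\|h\|,\qquad\|s\|_0\le\dim V+1+d\,\frac{\|P_Vh\|^2}{\|h\|^2}.\tag{4}$$

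**Algorithm 1: SlowShift**

1. Draw $Q$ uniformly from the orthogonal group.
2. For each stage $k=1,\dots,n$:
   1. For each step $j$ of the stage:
      - Compute $e_j$ and $\sigma_j$ by (1).
      - Let $V_j=\mathrm{span}\{Q^\top e_1,\dots,Q^\top e_j,s_1,\dots,s_{j-1}\}$.
      - Draw a fresh uniformly random unit vector $\zeta_j$.
      - Set $h_j=Q^\top e_j/\sigma_j+\zeta_j$ and $s_j=\mathrm{Sparse}(V_j,h_j)$.
      - Move the global model to $y_j=(X_{k-1}+a_{k-1}+\sigma_jQs_j)/k$.
      - Receive $g_j$ and compute $z_{j+1}$ by (2).
   2. Compute $a_k$ and $X_k$.
3. Move the global model to $X_n/n$.

The number of rounds spent on each move depends only on $j$, $s_{j-1}$ and $s_j$ (§3.3).

Let the history $\mathcal H_j$ consist of $Q^\top e_l$ for $l\le j$, of $\zeta_l$ and $Qs_l$ for $l<j$, and of all $\omega^t$ up to the round that produced $g_{j-1}$. It determines $z_j$, $e_j$, $\sigma_j$, $V_j$ and the restriction of $Q$ to $V_j$.

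**Theorem 1 (Exact Smoothing).** *Given $\mathcal H_j$, the vector $\xi_j=Qs_j-e_j/\sigma_j$ is uniform on the unit sphere. Hence Algorithm 1 implements (2) exactly.*

*Proof.* The history is built by two operations. One reveals randomness that is independent of $Q$. The other reveals $Qx$ or $Q^\top x$ for a vector $x$ that is already determined. By induction and the invariance of Haar measure, $Q$ is conditionally uniform among the orthogonal matrices with the revealed restriction to $V_j$.

Condition also on $\zeta_j$. For any vector $x$ that is now determined, $Qx$ equals $QP_{V_j}x$ plus a uniformly random vector of length $\|x-P_{V_j}x\|$ in $(QV_j)^\perp$. By (4), $Qs_j$ and $Qh_j$ have the same conditional law. So, given $\mathcal H_j$, the vector $\xi_j$ has the law of $Qh_j-e_j/\sigma_j=Q\zeta_j$. This is uniform, because $\zeta_j$ is uniform and independent of $(Q,\mathcal H_j)$. ∎

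### 3.3 Meeting the Per-Round Limit

The move to $y_j$ changes at most $m_j$ stored coordinates, where $m_j=d$ for the first step of a stage and $m_j=\|s_{j-1}\|_0+\|s_j\|_0$ otherwise. The server spreads this move over $1+\lfloor m_j/(\rho d)\rfloor$ rounds and uses only the subgradient from the last of them. The final move takes $\lceil1/\rho\rceil$ rounds. Every mask then has at most $\rho d$ positions, so we have a $(q,\rho)$-schedule for every $q\ge\rho$.

We add one safeguard. If $\|P_{V_j}\zeta_j\|^2>1/n$ in some step, the server aborts and makes its final move to $0$.

**Proposition 1.** *If $n\ge4$ and $d\ge8n^3$, SlowShift always ends within $n^2+18n/\rho$ rounds. It aborts with probability at most $1/n$.*

*Proof.* We have $\dim V_j<2n^2$ and $8n^2/d\le1/n$. By Lemma 2(a) and a union bound, the abort probability is at most $n^2e^{-1.6n^2}\le1/n$.

Consider a step that does not abort. Since $Q^\top e_j\in V_j$,
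$$\|h_j\|^2\ge1-\frac1n\ge\frac34,\qquad \|P_{V_j}h_j\|^2\le\frac{2\|e_j\|^2}{\sigma_j^2}+\frac2n.$$
Now (3) and (4) give $\sum_j\|s_j\|_0\le2n^4+8nd\le8.25\,nd$, so $\sum_jm_j\le17.5\,nd$. The number of rounds is at most $n^2+17.5\,n/\rho+\lceil1/\rho\rceil\le n^2+18n/\rho$. ∎

## 4 Convergence Analysis

We give our assumptions in §4.1, the upper bound in §4.2 and the lower bound in §4.3. The proofs of the two bounds are in Appendices B and C.

### 4.1 Assumptions

**Assumption 1 (Convexity and Continuity).** $F$ is convex and $1$-Lipschitz, and $\|w^*\|\le1$.

**Assumption 2 (Unbiased Aggregation).** For every $w$ and $t$, given $\omega^1,\dots,\omega^{t-1}$, the vector $G(w,\omega^t)$ has its mean in $\partial F(w)$ and has second moment at most $1$.

Other constants follow by rescaling. If clients return unbiased subgradients of norm at most $1$, Assumption 2 holds under uniform sampling. It also holds under sticky sampling, whose aggregation weights are unbiased (He et al., 2023, Theorem 1) and sum to one for our objective.

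### 4.2 Convergence Result

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $d\ge3T^{3/2}$. Let $n=\lfloor\min\{\sqrt{T/2},\ \rho T/36\}\rfloor$. Run SlowShift if $n\ge4$, and otherwise keep the model at $0$. Then*
$$\mathbb EF(w^T)-F_*\le\frac9{\sqrt T}+\frac{225}{\rho T}.$$

**Comparison with error feedback.** At $\rho=T^{-1/2}$, the guarantee in §2.2 is $O(T^{-1/4})$. Theorem 2 gives $O(T^{-1/2})$, the optimal rate without any masking.

### 4.3 Lower Bound

For the lower bound we give the method more freedom:

- There are two clients, and both take part in every round.
- A client may evaluate its loss and an exact subgradient at any number of points. These points must lie in the linear span of the global models so far and the client's own earlier subgradients. This covers local gradient steps with momentum.
- Uploads are unlimited, and the server may output any vector $\hat w$.

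Making equally many copies of the two clients extends the bound to any even $N$ and any sampling rule.

Fix $\bar q<1$. A **phase** is an interval of rounds whose masks together cover at most $\bar qd$ positions.

**Theorem 3.** *There are $c,C>0$, depending only on $\bar q$, for which the following holds. Consider a possibly randomized method whose $T$ rounds can, on every run, be split into at most $B$ phases. Let $d\ge CT^3B^2$.*

*(a) There are convex $1$-Lipschitz losses $F_1,F_2$ with $\|w^*\|\le1$ such that $F(\hat w)-F_*\ge c/B$ with probability at least $0.9$.*

*(b) There are convex $1$-smooth quadratics $F_1,F_2$ with $w^*\ne0$ such that $F(\hat w)-F_*\ge c\|w^*\|^2/B^2$ with probability at least $0.9$.*

**Corollary 1 (The Price of Mask Shifting).** *Fix $q<1$, and let $d\ge C_qT^5$ for a suitable constant $C_q$. Under Assumptions 1 and 2, the minimax error over $(q,\rho)$-schedules is*
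$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt T}+\frac1{\rho T}\Big\}\Big),$$
*with constants depending only on $q$.*

*Proof.* The upper bound follows from Theorem 2 and $F(0)-F_*\le1$.

For the lower bound, take $\bar q=(1+q)/2$. Any $1+\lfloor(1-q)/(2\rho)\rfloor$ consecutive rounds form a phase. Theorem 3(a) therefore applies with $B\le\min\{T,\ 1+2\rho T/(1-q)\}$. In addition, every method that uses $T$ stochastic subgradients has worst-case error $\Omega(1/\sqrt T)$ under these assumptions (Nemirovski and Yudin, 1983). ∎

## 5 Implications for Mask Design

We use these results to answer three design questions.

**Q1: Can a large shared mask make up for slow shifting?** In the worst case it gains at most a constant factor. SlowShift uses no shared mask and is optimal for every fixed $q<1$.

If GlueFL regenerates its mask every $I$ rounds, we also start a phase at each regeneration. Its worst-case error is then $\Omega(1/(1+\rho T+T/I))$, for any number of local steps.

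For smooth losses with exact gradients, Theorem 3(b) gives $\Omega(\|w^*\|^2/(1+\rho T)^2)$. Accelerated gradient descent attains this when each dense step is written over $\lceil1/\rho\rceil$ rounds. In that setting slow shifting is never free.

**Q2: How long may a client stay away?** Let $1\le r\le T$, and require that any $r$ consecutive masks cover at most half of the model. A client returning after $r$ rounds then saves at least half of its download.

Apply Theorem 2 with $\rho d=\lfloor d/(2r)\rfloor$ and Theorem 3 with $B=\lceil T/r\rceil$. In high dimension, the minimax error is $\Theta(1/\sqrt T+r/T)$. Absences of up to $O(\sqrt T)$ rounds can thus be absorbed at the optimal rate, and longer ones cannot.

Under SlowShift, each client downloads at most $\rho Td$ values in total. At $\rho=T^{-1/2}$, the average download per participation is at most a fraction $N/(K\sqrt T)$ of the model. Masking is therefore compatible even with uniform sampling once $T\gg(N/K)^2$.

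**Q3: Can uploads be masked as well?** Yes. Suppose each client keeps a random fraction $q_{up}$ of its coordinates and rescales them. With the aggregation rules of §4.1, the aggregate remains unbiased and has second moment at most $1/q_{up}$.

Hold each $y_j$ for $\lceil1/q_{up}\rceil$ rounds and average the replies. The average has second moment at most $4$, so our analysis applies to $F/2$. The run takes at most $\lceil1/q_{up}\rceil n^2+18n/\rho$ rounds, which gives error
$$O\Big(\frac1{\sqrt{q_{up}T}}+\frac1{\rho T}\Big).$$
The bound of Islamov et al. (2025) is $O(1/\sqrt{q_{up}\rho T})$. Theirs covers arbitrary contractive compressors, whereas we choose the masks.

## 6 Related Work

**Downstream compression.** The schedules we study come from GlueFL (He et al., 2023). DoCoFL (Dorfman et al., 2023) and FedFetch (Yan et al., 2025) address stale clients by downloading ahead of time. The closest upper bounds are those of Sokolov and Richtárik (2024) and Islamov et al. (2025), discussed in §2.2. With many local steps per round, $O(1/\varepsilon)$ dense rounds are known to suffice (Lan, Lee and Zhou, 2020). SlowShift matches their order of download per client with no local steps.

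**Averaging and smoothing.** Anchored averaging builds on known techniques. These are querying at a running average (Nesterov and Shikhman, 2015; Cutkosky, 2019), inner subgradient loops (Lan, 2016), and smoothing with a shrinking radius (Duchi et al., 2012). Carmon et al. (2023) use smoothing noise to absorb small displacements from a fixed center. Hegazy et al. (2024) design quantizers whose error has a prescribed law, and shared rotations are standard in compression (Suresh et al., 2017). Our new step is to obtain the smoothing law exactly from sparse changes in one fixed basis.

**Lower bounds.** The compression lower bounds of Huang et al. (2022), Islamov et al. (2025) and Tyurin (2025) concern worst-case or random compressors and zero-respecting methods. We instead condition a random matrix on adaptive queries, following Simchowitz et al. (2018) and Braverman et al. (2020). That line of work, including Dereziński et al. (2026), counts matrix–vector products. Theorem 3 counts phases, each of which may contain many adaptive products.

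## 7 Conclusions

For Lipschitz convex losses in high dimension, shifting a mask at rate $\rho$ adds $\Theta(1/(\rho T))$ to the optimal error, up to the trivial cap of $1$. The critical shift rate is $T^{-1/2}$, whatever fixed fraction $q<1$ the mask covers.

SlowShift relies on a dense random rotation, and we have not optimized its constants or its computation. We do not know whether the same upper bound holds with a fast transform or with $Q=I$. We also leave the non-convex case open.

## A Some Useful Lemmas

Lemma 1 defines the map $\mathrm{Sparse}$. Its proof adapts the greedy column removal of de Hoog and Mattheij (2007) and Avron and Boutsidis (2013). Lemma 2 collects standard tail bounds.

**Lemma 1.** *For every proper subspace $V\subset\mathbb R^d$ and every $h\ne0$, some $s\in\mathbb R^d$ satisfies (4).*

*Proof.* Let $r=\dim V$. If $r=0$, take any $1$-sparse vector of norm $\|h\|$. Otherwise let $A$ be an $r\times d$ matrix whose rows are an orthonormal basis of $V$. Write $A_i$ for its columns, and put $x=Ah$.

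For an index set $S$ with $\Sigma_S=\sum_{i\in S}A_iA_i^\top$ invertible, define $\nu(S)=x^\top\Sigma_S^{-1}x$. This is the least squared norm of a solution of $As=x$ supported on $S$. For the full set, $\nu=\|x\|^2$.

Suppose $|S|>r$. Put $\ell_i=A_i^\top\Sigma_S^{-1}A_i\in[0,1]$ and $\mu_i=(A_i^\top\Sigma_S^{-1}x)^2$. Then
$$\sum_{i\in S}(1-\ell_i)=|S|-r,\qquad\sum_{i\in S}\mu_i=\nu(S).$$
So some $i\in S$ has $\ell_i<1$ and $\mu_i/(1-\ell_i)\le\nu(S)/(|S|-r)$. By the Sherman–Morrison formula, $\Sigma_{S\setminus i}$ is invertible and
$$\nu(S\setminus i)=\nu(S)+\frac{\mu_i}{1-\ell_i}\le\nu(S)\,\frac{|S|-r+1}{|S|-r}.$$

Starting from the full set, remove indices in this way until $|S|=\min\{d,\ r+1+\lfloor d\|x\|^2/\|h\|^2\rfloor\}$. The factors telescope to
$$\nu(S)\le\frac{d-r+1}{|S|-r+1}\,\|x\|^2\le\|h\|^2.$$
Since $|S|>r$, the kernel of $A$ contains a nonzero vector supported on $S$. Add a multiple of it to the least-norm solution to reach norm $\|h\|$. ∎

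**Lemma 2.**

*(a) If $\zeta$ is a uniform unit vector in $\mathbb R^d$ and $\dim V\le r<d$, then $\Pr(\|P_V\zeta\|^2\ge4r/d)\le e^{-0.8r}$ (Dasgupta and Gupta, 2003, Lemma 2.2).*

*(b) For $0<x<1$, $\Pr(\chi^2_\ell\le x\ell)\le(ex)^{\ell/2}$.*

*(c) If $J\le d/4$, a $d\times J$ matrix with independent $\mathcal N(0,1/d)$ entries has operator norm at most $2$ with probability at least $1-e^{-d/8}$.*

## B Proof of Theorem 2

We first bound the progress of a smoothed objective in one stage (§B.1). We then sum over the stages (§B.2), using a regret bound proved in §B.3. Until the last step we analyze the run without the safeguard.

### B.1 Progress in One Stage

With $\xi$ uniform on the unit sphere, define
$$H_k(X,\sigma)=k\,\mathbb E_\xi F\Big(\frac{X+\sigma\xi}k\Big)\quad(k\ge1),\qquad H_0(0,\sigma)=\sigma.$$
These functions are convex in $X$ and $1$-Lipschitz in $\sigma$. Moreover,
$$H_k(X_{k-1}+w^*,\sigma)\le H_{k-1}(X_{k-1},\sigma)+F_*.\tag{5}$$
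For $k\ge2$ this is convexity of $F$ with weights $(k-1)/k$ and $1/k$. For $k=1$ it is the Lipschitz property.

Let $j$ be a step of stage $k$. Given $\mathcal H_j$, $\zeta_j$ and $Qs_j$, both $y_j$ and the round in which it is evaluated are fixed. By Assumption 2 and the convexity of $\partial F(y_j)$, the conditional mean of $g_j$ is a subgradient at $y_j$.

Apply the subgradient inequality with the comparison point $y_j+(w^*-z_j)/k$. Multiply by $k$ and take expectations given $\mathcal H_j$. Theorem 1 and (5) yield
$$H_k(X_{k-1}+z_j,\sigma_j)\le H_{k-1}(X_{k-1},\sigma_j)+F_*+\mathbb E[\langle g_j,z_j-w^*\rangle\mid\mathcal H_j].$$

Replace $\sigma_j$ by $\sigma_{kn}$ on the left and by $\sigma_{(k-1)n}$ on the right. Since $\sigma_j$ lies between these values, the two changes together cost at most $\sigma_{kn}-\sigma_{(k-1)n}$. Average over the stage and use convexity in $X$. With $\Psi_k=\mathbb E[H_k(X_k,\sigma_{kn})-\sigma_{kn}]$, we obtain
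$$\Psi_k\le\Psi_{k-1}+F_*+\frac1n\sum_{j\in\text{stage }k}\mathbb E\langle g_j,z_j-w^*\rangle.\tag{6}$$

### B.2 Final Convergence Result

We have $\Psi_0=0$. Summing (6) and applying Lemma 3 below gives
$$\mathbb EH_n(X_n,\sigma_{n^2})\le nF_*+4.$$
By Jensen's inequality, $H_n(X_n,\sigma)\ge nF(X_n/n)$. Hence $\mathbb EF(X_n/n)-F_*\le4/n$.

Our choice of $n$ satisfies $8n^3\le d$ and $n^2+18n/\rho\le T$, so Proposition 1 applies. The model stays fixed in any remaining rounds. An abort has probability at most $1/n$ and error at most $1$, so the expected error is at most $5/n$.

Let $x=\min\{\sqrt{T/2},\rho T/36\}$. If $x\ge4$, then $n\ge4x/5$ and the error is at most $6.25/x$. If $x<4$, the error is at most $1<4/x$. In both cases the stated bound follows. ∎

### B.3 Regret of the Server Sequence

**Lemma 3.** *For $n\ge4$, $\ \frac1n\sum_{j=1}^{n^2}\mathbb E\langle g_j,z_j-w^*\rangle\le4-\mathbb E\sigma_{n^2}$.*

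*Proof.* Expand $\|z_{j+1}-w^*\|^2$ using (2), the bound $\|g_j+e_j\|^2\le2\|g_j\|^2+2\|e_j\|^2$, and the identity
$$2\langle e_j,z_j-w^*\rangle=\|e_j\|^2+\|z_j-w^*\|^2-\|a_{k-1}-w^*\|^2.$$
Since $2/n^2\le1/(2n)$, this gives
$$\begin{aligned}\frac2n\langle g_j,z_j-w^*\rangle\le{}&\|z_j-w^*\|^2-\|z_{j+1}-w^*\|^2\\&+\frac{\|a_{k-1}-w^*\|^2-\|z_j-w^*\|^2}n+\frac{2\|g_j\|^2}{n^2}-\frac{\|e_j\|^2}{2n}.\end{aligned}$$

Now sum over $j$.

- The first difference telescopes to at most $1$.
- By convexity, the next term sums over stage $k$ to at most $\|a_{k-1}-w^*\|^2-\|a_k-w^*\|^2$. Its total is at most $1$.
- The terms with $\|g_j\|^2$ total at most $2$ in expectation.
- By (1), the last terms total $-2(\sigma_{n^2}-2)$.

Dividing by $2$ proves the lemma. ∎

## C Proof of Theorem 3

The two clients penalize two random subspaces, each of dimension slightly below $d/2$. A good model must lie close to their common orthogonal complement. In §C.1 we derive the theorem from one inequality, which says that the server cannot find such a model. In §C.2 we describe what the server learns. We then build a certificate for the inequality (§C.3), bound its growth per phase (§C.4), and apply it (§C.5).

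We condition on the method's randomness, including $Q$, and draw the instance at random. Averaging at the end gives a fixed instance with the stated probability.

### C.1 The Hard Instances

Let $\kappa\in(0,1)$ be the constant of Lemma 5, which depends only on $\bar q$. Set
$$\gamma=\frac{\kappa^2}{80B},\qquad\delta=\frac\gamma{100},\qquad\alpha=\frac1{2+\gamma},\qquad\tau=\sqrt{\frac{1-\alpha}\alpha}=\sqrt{1+\gamma}.$$
Let $\Pi_1,\Pi_2$ be independent, uniformly random orthogonal projections of rank $m=\lfloor\alpha d\rfloor$. Fix a unit vector $b$, and put $p=\sqrt\gamma\,b/4$. The losses for the two parts are
$$\text{(a)}\quad F_i(w)=\tfrac12\Big(\|\Pi_iw\|-\langle p,w\rangle+\tfrac\gamma{16}\|w\|+\tfrac14(\|w\|-1)_+\Big),$$
$$\text{(b)}\quad F_i(w)=\tfrac12\Big(\tfrac12\|\Pi_iw\|^2-\langle p,w\rangle+\tfrac{\delta^2}2\|w\|^2\Big).$$

At its kink, each nonsmooth term contributes the subgradient $0$. The value and subgradient at $w$ are then determined by $w$ and $\Pi_iw$, and the subgradient lies in $\mathrm{span}\{b,w,\Pi_iw\}$.

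The losses in (a) are convex and $1$-Lipschitz. They increase along rays outside the unit ball, so $\|w^*\|\le1$. The losses in (b) are convex and $1$-smooth. Write $R(w)=\frac12(\|\Pi_1w\|+\|\Pi_2w\|)$.

**Lemma 4.** *For either instance, with probability at least $0.9$,*
$$\langle p,\hat w\rangle\le R(\hat w)+\delta\|\hat w\|,\tag{7}$$
*and some unit vector $x_0$ has $R(x_0)=0$ and $\langle p,x_0\rangle\ge\gamma/8$.*

*Proof of Theorem 3, given Lemma 4.* In (a), inequality (7) gives $F(\hat w)\ge0$, while $F(x_0)\le-\gamma/32$.

In (b), the mean of $\|\Pi_iw\|^2$ over $i$ is at least $R(w)^2$. So (7) gives
$$2F(\hat w)\ge\big(\tfrac12R(\hat w)^2-R(\hat w)\big)+\big(\tfrac12\delta^2\|\hat w\|^2-\delta\|\hat w\|\big)\ge-1.$$
Minimizing along $x_0$ gives $2F_*\le-(\gamma/8)^2/(2\delta^2)<-2$. Thus $w^*\ne0$ and $F(\hat w)-F_*\ge|F_*|/2$. Strong convexity gives $|F_*|=F(0)-F_*\ge\delta^2\|w^*\|^2/4$.

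Both claims follow, since $\gamma$ and $\delta$ are constant multiples of $1/B$. ∎

### C.2 What the Server Learns

Consider the vectors
$$b,\quad w^1-w^0,\quad\dots,\quad w^T-w^{T-1},\quad\hat w.$$
We show each of them first to client 1 and then to client 2, for a total of $J=2T+4$ steps. Showing $x$ to client $i$ reveals $\Pi_ix$.

Let $U_i^j$ be the span of the vectors shown to client $i$ in the first $j$ steps, together with their images. This subspace is $\Pi_i$-invariant, and $\Pi_i$ is known on it. All local evaluations of client $i$ stay inside it. The revealed vectors therefore determine all uploads, and hence the next vector shown. Put $W^j=\mathrm{span}(b)+U_1^j+U_2^j$.

Suppose step $j$ shows a vector to client $i$. Call the step *active* if this vector lies outside $U_i^{j-1}$. In that case let $v_j$ be its normalized component orthogonal to $U_i^{j-1}$, and write
$$\Pi_iv_j=\alpha_jv_j+\sqrt{\alpha_j(1-\alpha_j)}\,u_j,$$
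where $u_j$ is a unit vector orthogonal to $U_i^{j-1}$ and to $v_j$. Let
$$\phi_j=\sqrt{\alpha_j}\,v_j+\sqrt{1-\alpha_j}\,u_j,$$
and let $\hat u_j$ be the normalized component of $u_j$ orthogonal to $W^{j-1}+\mathrm{span}(v_j)$. Sums involving these vectors run over active steps only.

The vectors $v_l,u_l$ from client $i$'s steps $l\le j$ form an orthonormal basis of $U_i^j$. The $\phi_l$ from these steps are orthonormal and lie in the range of $\Pi_i$. Below, $\mathbb R^M$ denotes the vectors supported on $M$.

**Lemma 5.** *There is $\kappa\in(0,1)$, depending only on $\bar q$, such that for large enough $C$ the following hold together with probability at least $0.9$.*

*(i) $\sum_j\big(\|u_j-\hat u_j\|+\|\phi_j-\sqrt\alpha\,(v_j+\tau u_j)\|\big)\le\delta$.*

*(ii) For every $j$, every $M$ with $|M|\le\bar qd$, and all coefficients $\theta$,*
$$\mathrm{dist}\Big(\sum_{l>j}\theta_lu_l,\ W^j+Q\mathbb R^M\Big)\ge\kappa\|\theta\|.$$

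*(iii) The projection of $b$ onto $\ker\Pi_1\cap\ker\Pi_2$ has norm at least $\sqrt\gamma/2$.*

*Proof.* Suppose client $i$ has had $k$ active steps. Given the history, the restriction of $\Pi_i$ to the orthogonal complement of its known subspace is a uniformly random projection of rank $m-k$, independent of the other client's. This follows by induction. An active step reveals an invariant plane containing one range direction, and rotations that fix the enlarged known subspace pointwise preserve the conditional law.

Hence, in client $i$'s next active step, $u_j$ is uniform on the unit sphere of $(U_i^{j-1}+\mathrm{span}(v_j))^\perp$. Also $\alpha_j\sim\mathrm{Beta}\big(\frac{m-k}2,\frac{d-m-k}2\big)$, which has mean $\alpha+O(J/d)$ and variance $O(1/d)$.

On an enlarged probability space, we can write $u_j$ as the normalized projection of a vector $\eta_j\sim\mathcal N(0,I/d)$ onto that orthogonal complement, with $\eta_j$ independent of the earlier history. For inactive steps, draw $\eta_j$ afresh. We add $\eta_j$ to the history after step $j$.

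*Part (i).* Every subspace projected out above has dimension $O(J)$, and $\alpha\in[1/3,1/2]$. Therefore each of
$$\|u_j-\eta_j\|,\qquad\|u_j-\hat u_j\|,\qquad\|\phi_j-\sqrt\alpha\,(v_j+\tau u_j)\|$$
has conditional mean $O(\sqrt{J/d})$. By Markov's inequality, their total over all active steps exceeds $\delta$ with probability $O(J^{3/2}/(\delta\sqrt d))$.

*Part (ii).* Put $\beta=(1-\bar q)/2$. Fix $j$ and $M$, and condition on the first $j$ steps. For large $C$, the subspace $L=W^j+Q\mathbb R^M$ has codimension $\ell\ge\beta d$. For a fixed unit vector $\theta\in\mathbb R^{J-j}$,
$$d\cdot\mathrm{dist}\Big(\sum_{l=j+1}^J\theta_l\eta_l,\ L\Big)^2\sim\chi_\ell^2.$$
Choose $\kappa$ so that $(16e\kappa^2/\beta)^{\beta/2}\le1/4$. By Lemma 2(b), this distance is below $4\kappa$ with probability at most $4^{-d}$.

Take a union bound over $j$, over the at most $2^d$ sets $M$, and over a $\kappa$-net of unit vectors $\theta$. The failure probability is at most $J(3/\kappa)^J2^{-d}$. On the event of Lemma 2(c), the distance is then at least $2\kappa$ for every unit $\theta$. For $\theta$ supported on active steps, replacing $\eta_l$ by $u_l$ loses at most $\delta\le\kappa$, on the event from part (i).

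*Part (iii).* The common kernel is a uniformly random subspace of dimension $d-2m\ge\gamma d/3$. The squared norm of the projection of $b$ has mean at least $\gamma/3$ and variance $O(1/d)$. By Chebyshev's inequality, it is below $\gamma/4$ with probability $O(1/(\gamma^2d))$.

For $d\ge CT^3B^2$ with $C$ large, all the failure probabilities sum to less than $0.1$. ∎

The rest of the proof is deterministic on this event. Part (iii) supplies the vector $x_0$ of Lemma 4, so it remains to prove (7).

### C.3 A Nearly Conserved Quantity

Define $\psi_0=b$. In an active step, set
$$\lambda_j=\langle\psi_{j-1},v_j\rangle,\qquad\psi_j=\psi_{j-1}-\tau\lambda_j\hat u_j.$$
In an inactive step, set $\lambda_j=0$ and $\psi_j=\psi_{j-1}$. Let $S_j=\sum_{l\le j}\lambda_l^2$.

The vectors $b$ and $\hat u_l$ are orthonormal, and $\hat u_l$ is orthogonal to $v_{l'}$ for all $l'\le l$. So $\psi_j\in W^j$, and for active $l\le j$,
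$$\|\psi_j\|^2=1+\tau^2S_j,\qquad\langle\psi_j,v_l\rangle=\lambda_l,\qquad\langle\psi_j,\hat u_l\rangle=-\tau\lambda_l.\tag{8}$$

We track the total squared distance from $\psi_j$ to the two known subspaces:
$$\Phi_j=\sum_{i=1}^2\mathrm{dist}(\psi_j,U_i^j)^2=2\|\psi_j\|^2-\sum_{l\le j}\big(\lambda_l^2+\langle\psi_j,u_l\rangle^2\big).$$
By Lemma 5(i), replacing each $u_l$ by $\hat u_l$ changes this by at most $2\delta\|\psi_j\|^2$. Using (8) and $\tau^2=1+\gamma\le2$, we get
$$\Phi_j\le2+\gamma S_j+2\delta(1+2S_j)\le3+2\gamma S_J.\tag{9}$$

### C.4 Progress in One Phase

**Lemma 6.** *If steps $j+1,\dots,j'$ show the updates of one phase, then $S_{j'}-S_j\le4\Phi_{j'}/\kappa^2$.*

*Proof.* Let $Y=S_{j'}-S_j$. One client's steps contribute at least $Y/2$ to this sum. Say it is client 2; the other case is symmetric.

Let $M$ be the union of the phase's masks, and let $L=W^j+Q\mathbb R^M$. Then $L$ contains $\psi_j$, $U_1^j$ and every vector shown in the phase. Hence $U_1^{j'}$ lies in the span of $L$ and the vectors $u_l$ from client 1's steps in the phase.

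It follows that for any $x\in U_1^{j'}$, modulo $L$,
$$\psi_{j'}-x\equiv\sum_{j<l\le j'}\theta_lu_l+\tau\sum_{j<l\le j'}\lambda_l(u_l-\hat u_l),$$
where $\theta_l=-\tau\lambda_l$ on client 2's steps. Apply Lemma 5(ii) to the first sum and Lemma 5(i) to the second. Since $\delta\le\kappa/5$ and $\tau\ge1$,
$$\|\psi_{j'}-x\|\ge\kappa\tau\sqrt{Y/2}-\tau\delta\sqrt Y\ge\kappa\sqrt Y/2.$$
Thus $\Phi_{j'}\ge\kappa^2Y/4$. ∎

### C.5 Proof of Lemma 4

Four steps lie outside the phases, namely those that show $b$ or $\hat w$. Each has $\lambda_j^2\le\Phi_{j-1}$, because $v_j$ is a unit vector orthogonal to $U_i^{j-1}$. Lemma 6, inequality (9) and $B+4\le5B$ now give
$$S_J\le\frac{20B}{\kappa^2}(3+2\gamma S_J)=\frac3{4\gamma}+\frac{S_J}2.$$
So $S_J\le3/(2\gamma)$. By (8), the vector $\psi=\psi_J$ satisfies $\|\psi\|\le2/\sqrt\gamma$.

The output $\hat w$ lies in both $U_1^J$ and $U_2^J$. Expand $\langle\psi,\hat w\rangle$ in the two orthonormal bases, add the results, and use $b=\psi+\tau\sum_l\lambda_l\hat u_l$:
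$$2\langle b,\hat w\rangle=\sum_l\Big(\lambda_l\langle v_l,\hat w\rangle+\langle\psi,u_l\rangle\langle u_l,\hat w\rangle+2\tau\lambda_l\langle\hat u_l,\hat w\rangle\Big).$$

We make three substitutions in this sum:

1. Replace $\langle\psi,u_l\rangle$ by $\langle\psi,\hat u_l\rangle=-\tau\lambda_l$.
2. Replace $\hat u_l$ by $u_l$ in the last term. The summand becomes $\lambda_l\langle v_l+\tau u_l,\hat w\rangle$.
3. Replace $v_l+\tau u_l$ by $\phi_l/\sqrt\alpha$.

We have $\tau|\lambda_l|\le\|\psi\|$ and $\alpha^{-1/2}\le2$. By Lemma 5(i), the substitutions change the sum by at most $3\delta\|\psi\|\|\hat w\|$ in total.

By the Cauchy–Schwarz and Bessel inequalities, client $i$'s steps contribute at most $\sqrt{S_J}\,\|\Pi_i\hat w\|\le\|\psi\|\|\Pi_i\hat w\|$ to $\sum_l\lambda_l\langle\phi_l,\hat w\rangle$. Therefore
$$2\langle b,\hat w\rangle\le\|\psi\|\big(4R(\hat w)+3\delta\|\hat w\|\big).$$
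Multiplying by $\sqrt\gamma/8$ and using $\|\psi\|\le2/\sqrt\gamma$ gives (7). ∎
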